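# Channel Margin versus Latency in Syndrome-Checked Successive-Cancellation Decoding of Polar Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much decoding latency is saved when a polar code is used over a channel that is better than its design channel. The decoder is the successive-cancellation (SC) decoder that skips every subtree which is entirely frozen or whose hard decisions have zero syndrome. Its output is exactly that of SC decoding. Consider two fixed binary memoryless symmetric channels, neither perfect nor useless, such that the transmission channel has a positive margin over the design channel in the less-noisy sense. For block length $N$, design error probability $p_e\in[2^{-\sqrt N},1)$, and $P$ processing elements, the expected latency, counted in rounds of log-likelihood ratio operations, is shown to be
$$2^{(\frac12+o(1))(\log_2\log_2N)^2}+(2+o(1))\frac NP\log_2\log_2N .$$
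Thus, any fixed gain in signal-to-noise ratio on the Gaussian channel makes the fully-parallel latency quasi-polylogarithmic, whereas the known bound for simplified SC decoding is polynomial in $N$. Vanishing margins are also considered, for fixed $p_e$ and with probability at least $1-p_e-o(1)$. A margin of $N^{-o(1)}$ still gives a fully-parallel latency of $N^{o(1)}$. If the design channel is degraded and within $N^{-\gamma}$ in capacity, where $0<\gamma<1/3$, then this latency is at least $N^\gamma$.

## I. Introduction

Polar codes [1] achieve the capacity of every binary memoryless symmetric (BMS) channel under successive-cancellation (SC) decoding. At a fixed rate below capacity, their error probability at block length $N$ is roughly $2^{-\sqrt N}$ [2]. At a fixed error probability, their gap to capacity is roughly $N^{-1/\mu}$, where the scaling exponent $\mu$ lies between $3.579$ and $4.714$ [3], [4].

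SC decoding visits the nodes of a binary tree one at a time, so its latency is linear in $N$ even with unlimited hardware. The simplified SC (SSC) decoder [5] skips the subtrees that contain only frozen bits or only information bits, and its fully-parallel latency is $O(N^{1-1/\mu})$ [6]. Hashemi, Mondelli, Fazeli, Vardy, Cioffi, and Goldsmith [7] showed that its latency with $P$ processing elements (PEs) is
$$O\Big(N^{1-1/\mu}+\frac NP\log\log\frac NP\Big),\tag{1}$$
where $\log$ denotes the base-2 logarithm. This bound stops improving once $P$ is about $N^{1/\mu}$.

The SSC tree depends only on the code, so a better channel does not shorten it. Other pruning rules do respond to the channel. Yoo and Park [8] skip a subtree when its hard decisions already form a codeword, and related rules appear in [9]–[11]. These works report gains at fixed block lengths, but the scaling of the gains with $N$ does not appear to have been studied. Decoding can also be accelerated by modifying the code, for instance by pruning the encoder [12] or by cutting the block into short codes. Here, neither the code nor the SC decisions are modified.

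This paper asks how much better than the design channel the transmission channel must be for the polynomial term in (1) to disappear. The answer is that any fixed margin suffices. For fixed nondegenerate BMS channels with a positive margin (Definition 2), and for design error probability at least $2^{-\sqrt N}$, the expected latency of the syndrome-checked decoder of [8], in the cost model of [7], [9], is
$$2^{(\frac12+o(1))(\log\log N)^2}+(2+o(1))\frac NP\log\log N .\tag{2}$$
Both terms come with matching lower bounds. In particular, the fully-parallel latency is smaller than every power of $N$ and larger than every power of $\log N$, and the speedup remains linear in $P$ up to some $P=N^{1-o(1)}$. For a fixed design error probability, it is also shown that a margin of $N^{-o(1)}$ gives subpolynomial latency, while a degraded design channel that is polynomially close in capacity does not.

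The proof shows that the design and transmission channels separate exponentially fast in the number of alternations along every polarization path. The closest earlier result on separation is due to Ordentlich and Roth [13], who proved that every synthetic channel of the binary erasure channel (BEC) has a sharp threshold. For general BMS channels, the present argument combines the minimum mean-square error (MMSE) with the Efron–Stein inequality, a combination used for Reed–Muller codes by Reeves and Pfister [14].

Section II defines the codes, the decoder, and the margin. Section III states and proves (2). Section IV treats vanishing margins, and Section V gives a summary. Three lemmas are proved in the Appendix.

## II. Polar Coding Preliminaries

### A. Polar Codes

For a BMS channel $U$, let $I(U)$ be its capacity and $Z(U)$ its Bhattacharyya parameter. One polarization step produces a worse channel $U^0$ and a better channel $U^1$, with [1]
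$$Z(U)\le Z(U^0)\le 2Z(U)-Z(U)^2,\qquad Z(U^1)=Z(U)^2.\tag{3}$$
Hence, neither $Z$ nor $1-Z$ can more than double in one step. For a binary word $v$ of length $|v|$, the synthetic channel $U^v$ is obtained by applying the letters of $v$ from left to right. Throughout, $N=2^n$ and $\lambda=\log n=\log\log N$.

**Definition 1 (Polar code construction [6], [7]):** The information bits of $\mathcal C_{\rm polar}(p_e,W,N)$ are indexed by the words $v\in\{0,1\}^n$ with $Z(W^v)<p_e/N$. All other bits are frozen to zero.

Identify the input with $X\in\{\pm1\}$. Let $L$ be the log-likelihood ratio (LLR) of the output $Y$, and let $\theta=\tanh(L/2)$. Expectations of functions of $\theta$ are taken under the uniform input, and $M_j=\mathbb E[\theta^{2j}]$. When $X$ has mean $\tau\in(-1,1)$, the MMSE of $X$ given $Y$, divided by $\operatorname{Var}X$, is
$$m_\tau(U)=\mathbb E\Big[\frac{1-\theta^2}{1-\tau^2\theta^2}\Big]=\sum_{i\ge0}\tau^{2i}(M_i-M_{i+1}).\tag{4}$$
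Its complement is
$$q_\tau(U)=1-m_\tau(U)=(1-\tau^2)\sum_{j\ge1}\tau^{2j-2}M_j .\tag{5}$$
Write $m=m_0$ and $q=q_0$. Since $Z=\mathbb E\sqrt{1-\theta^2}$, and since $\theta$ is multiplicative under the step $0$,
$$Z^2\le m\le Z,\qquad 1-Z\le q\le2(1-Z),\qquad q(U^0)=q(U)^2 .\tag{6}$$
Also, $q(U^1)\ge q(U)$, since a second observation cannot increase the MMSE. The bit error probability $\varepsilon(U)=\mathbb E[1-|\theta|]/2$ is at least $m/4\ge Z^2/4$. See [15] for background on these quantities.

### B. Successive-Cancellation Decoding

The nodes of the decoding tree are the words $v$ with $|v|\le n$. Node $v$ receives $N_v=2^{n-|v|}$ LLRs and returns a codeword of its constituent code, which is the polar code defined by the leaves below $v$.

An internal node groups its LLRs into pairs $(L,L')$. It sends $2\operatorname{arctanh}(\tanh\frac L2\tanh\frac{L'}2)$ to $v0$ and receives a bit $x$ for each pair. It then sends $L'+(1-2x)L$ to $v1$, receives $x'$, and returns $(x\oplus x',x')$. A frozen leaf returns $0$, and an information leaf returns the hard decision on its LLR.

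The code is designed for $W$ and transmitted over $V$. The LLRs at the root are those of $V$.

### C. Syndrome-Checked Decoding

The *syndrome-checked decoder* [8] does not descend from a node in two cases:

- *Rate-0 node:* all leaves below the node are frozen. The node returns the zero word.
- *Zero syndrome:* all LLRs at the node are nonzero, and their hard decisions form a codeword of the constituent code. The node returns this codeword.

The output equals that of SC decoding, as noted in [8] and [11, Lemma 1]. Indeed, suppose that the hard decisions form the codeword $(x\oplus x',x')$. Then the hard decisions at $v0$ form $x$, so SC returns $x$ there by induction. Consequently, $L'$ and $(1-2x)L$ have the same sign, and SC returns $x'$ at $v1$.

As in [7], each PE performs one LLR operation per time step, and bit-wise operations are not charged. As in [9], these include the syndrome checks. Let $\mathcal E$ be the set of nodes from which the decoder descends, and let $w(\mathcal E)=\sum_{v\in\mathcal E}2^{-|v|}$. The latency is $\mathcal L=\sum_{v\in\mathcal E}2\lceil N_v/(2P)\rceil$. It never exceeds $Nn$, and
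$$\max\Big\{2|\mathcal E|,\ \frac NPw(\mathcal E)\Big\}\le\mathcal L\le2|\mathcal E|+\frac NPw(\mathcal E).\tag{7}$$
In a fully-parallel implementation, $P=N/2$ and $\mathcal L=2|\mathcal E|$.

### D. Channel Margin

**Definition 2 (Margin):** $V$ has margin $\Delta\in(0,1)$ over $W$ if $q_\tau(W)\le(1-\Delta)\,q_\tau(V)$ for all $\tau\in(-1,1)$.

Let $V_s$ denote $V$ followed by an independent erasure with probability $s$. Then $q_\tau(V_s)=(1-s)q_\tau(V)$. By the $\chi^2$ characterization in [16], Definition 2 says that $V_\Delta$ is less noisy than $W$. In particular, $V$ has margin $\Delta$ over $V_\Delta$, which covers pairs of BECs.

The margin is also positive whenever $W$ is degraded with respect to $V$, $I(W)<I(V)$, and $\kappa=\sum_{j\ge0}M_j(W)=\mathbb E[\cosh^2(L_W/2)]$ is finite. In this case, $\theta_W=\mathbb E[\theta_V\mid Y_W]$, and $\theta_W\ne\theta_V$ with positive probability. Jensen's inequality gives $M_j(W)\le M_j(V)$ for all $j$ and $\delta=M_1(V)-M_1(W)>0$. By (5), $\Delta=\delta/(\kappa+\delta)$ is then a margin. This covers every decrease in crossover probability on the binary symmetric channel and every increase in signal-to-noise ratio on the binary-input Gaussian channel.

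## III. Latency of Syndrome-Checked Decoding with a Fixed Margin

**Theorem 1 (Latency with a fixed margin):** Let $V$ and $W$ be fixed BMS channels with $I(W)>0$ and $I(V)<1$, and let $V$ have margin $\Delta>0$ over $W$. Let $p_e=p_e(N)\in[2^{-\sqrt N},1)$. When $\mathcal C_{\rm polar}(p_e,W,N)$ is transmitted over $V$, the syndrome-checked decoder with $P$ PEs satisfies
$$\mathbb E[\mathcal L]=2^{(\frac12+o(1))(\log\log N)^2}+(2+o(1))\frac NP\log\log N,\tag{8}$$
uniformly in $P$ and $p_e$. The same estimate holds for $\mathcal L$ with probability $1-o(1)$. The upper bounds hold for all $p_e\in(0,1)$.

Three remarks follow.

First, the margin can be created by design. Fix $V$ with $0<I(V)<1$, a rate $R<I(V)$, and $0<\beta<1/2$. Choose $W=V_\Delta$ with $(1-\Delta)I(V)>R$, and choose $p_e=2^{-N^\beta}$. By [2], the resulting conventional polar codes eventually have rate at least $R$ and error probability at most $2^{-N^\beta}$. Their SC decisions are computed with latency (8).

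Second, the upper bound in (8) can be met by a fixed schedule that performs no syndrome checks and has error probability at most $N^{-1-\Delta+o(1)}$. This is shown after the proof.

Third, the result is asymptotic. The $o(1)$ in the exponent is $O(\log\lambda/\lambda)$, with a constant that, in this proof, grows very quickly as $\Delta\to0$. No claim is made about practical block lengths.

The idea of the proof is that the decoder descends from a node only if the node is not useless for $W$ and not reliable for $V$. The two synthetic channels must then be within $O(n)$ of each other on a log-odds scale. Their distance essentially doubles with each run of ones in the word, so at most $\lambda+O(1)$ such runs can occur. Counting the possible run lengths gives $2^{(1/2+o(1))\lambda^2}$ words.

To make this precise, define
$$\zeta(U)=\log\frac{1-Z(U)}{Z(U)},\qquad \xi(U)=\log\frac{q(U)}{m(U)},\qquad d_v=\zeta(V^v)-\zeta(V_\Delta^v),$$
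where $V_\Delta^v$ means $(V_\Delta)^v$. Four lemmas are needed. The first three assume $0<I(V)<1$ and $0<\Delta<1$, and they are proved in the Appendix.

**Lemma 1 (Comparison of Bhattacharyya parameters):** If $V$ has margin $\Delta$ over $W$, then every word $v$ satisfies
$$Z(W^v)\ge Z(V_\Delta^v)\ge Z(V^v)^{1-\Delta}.$$

The first inequality expresses the known preservation of the less-noisy order under polarization [17], [18]. Power-law comparisons like the second were used in [4, Sec. V] to rule out error floors.

**Lemma 2 (Growth of the MMSE gap):** Every word $v$ satisfies
$$\xi(V^v)-\xi(V_\Delta^v)\ge\Delta\,G_v,\qquad\text{where}\quad G_v=\prod_{u:\ u0\text{ is a prefix of }v}\frac2{1+q(V^u)} .$$

Note that each factor of $G_v$ equals $(1-m(V^u)/2)^{-1}$, which is at least $e^{m(V^u)/2}$.

Every word has a unique decomposition into runs,
$$v=0^{b_0}1^{a_1}0^{b_1}\cdots1^{a_r}0^{b_r},\tag{9}$$
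in which only $b_0$ and $b_r$ may be zero. Let $v_j$ be the prefix that ends with the run $1^{a_j}$, and let $D_j=d_{v_j}$.

**Lemma 3 (Doubling of the gap):** There are constants $c,C>0$, depending only on $V$ and $\Delta$, such that the following holds.

1. Every word $u$ satisfies $d_{u1}\ge d_u$ and
$$\log\frac1{Z(V^u)}\le\frac{d_u}\Delta,\qquad\log\frac1{1-Z(V^u)}\le C(1+d_u).$$
2. Every word (9) satisfies $1+D_j\ge c\,2^{j-i}(1+D_i)$ for $1\le i\le j\le r$.

The last lemma is [7, Lemma 1], with its parameter $\gamma$ chosen close to $1$.

**Lemma 4 (Fraction of unpolarized channels):** For every $\beta\in(0,1/2)$, there are $c,\delta>0$ such that, for every BMS channel $V$ and every $k\ge1$, at most a fraction $c\,2^{-\delta k}$ of the words $v$ of length $k$ have $Z(V^v)\in[2^{-2^{\beta k}},1-2^{-2^{\beta k}}]$.

**Proof of Theorem 1:** Throughout, $N$ is large, and $C$ denotes constants that depend only on $V$, $W$, and $\Delta$. The proof has four parts.

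**Part A: The nodes from which the decoder descends.** Consider the genie-aided LLRs, which are computed with the true values of the earlier bits. After multiplication by the signs of the true bits, the $N_v$ LLRs at node $v$ are independent, and each is distributed as the LLR of $V^v$ given the input bit $0$. Call $v$ *clean* if all of them are positive. Then
$$\mathbb P(v\text{ is not clean})\le N_vZ(V^v),\qquad\mathbb P(v\text{ is clean})\le e^{-N_v\varepsilon(V^v)}.\tag{10}$$
The children of a clean node are clean.

Let $\mathcal G$ be the event that all information leaves, and all nodes $u$ with $Z(V^u)<N^{-4}$, are clean. By (10),
$$\mathbb P(\mathcal G^c)\le(n+1)N^{-3}+\sum_{v\text{ information leaf}}Z(V^v).\tag{11}$$
On $\mathcal G$, SC decoding is correct and computes the genie-aided LLRs. A node therefore passes the syndrome test if and only if it is clean. Hence, on $\mathcal G$, the set $\mathcal E$ consists exactly of the internal nodes that are neither Rate-0 nor clean.

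Let $\mathcal A$ be the set of words of length at most $n$ all of whose prefixes $u$, including the word itself, satisfy
$$Z(V^u)\ge N^{-4}\quad\text{and}\quad Z(V_\Delta^u)\le1-N^{-4}.\tag{12}$$
If the first condition fails, then $u$ is clean on $\mathcal G$. If the second fails, then Lemma 1 and (3) give $Z(W^v)>1-N^{-3}$ for all leaves $v$ below $u$, so $u$ is Rate-0. Thus, $\mathcal E\subseteq\mathcal A$ on $\mathcal G$.

**Part B: The size of $\mathcal A$.** Let $v\in\mathcal A$ have the form (9) with $r\ge1$. By (12), $D_r\le8n$. Lemma 3 then gives
$$r\le\lambda+C,\qquad 1+D_j\le Cn2^{j-r}\quad(1\le j\le r).\tag{13}$$

Fix $j\ge1$, let $u$ be the prefix that precedes the run $1^{a_j}$, and set $t=\log(4n)$. By (3), (6), and (12),
$$N^{-4}\le Z(V^u)^{2^{a_j}},\qquad N^{-4}\le q(V_\Delta^{v_j})^{2^{b_j}}\le\big(1-Z(V_\Delta^{v_j})^2\big)^{2^{b_j}}.$$
Since $1-x\le e^{-x}$, it follows that
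$$2^{a_j}\big(1-Z(V^u)\big)\le4n,\qquad2^{b_j}Z(V_\Delta^{v_j})^2\le4n.\tag{14}$$
By Lemmas 1 and 3,
$$a_j\le t+C(1+d_u),\qquad b_j\le t+2\log\frac1{Z(V_\Delta^{v_j})}\le t+\frac{2D_j}\Delta.\tag{15}$$
As $d_u\le D_j$, (13) shows that $\max\{a_j,b_j\}\le t+Cn2^{j-r}$.

Moreover, one of the two runs is short. If $a_j\le t+1$ or $d_u\le t+1$, then $a_j\le C\lambda$ by (15). Otherwise, (14) gives $Z(V^u)>1/2$. Using $\ln(1/z)\le(1-z)/z$,
$$\ln\frac1{Z(V_\Delta^{v_j})}=2^{a_j}\ln\frac1{Z(V_\Delta^u)}\le2^{a_j-d_u}\,\frac{1-Z(V^u)}{Z(V^u)}\le8n\,2^{-d_u}\le1,$$
so $b_j\le t+3$ by (15). In both cases, $\min\{a_j,b_j\}\le C\lambda$.

Given $r$, the pair $(a_j,b_j)$ therefore takes at most $C\lambda^2\max\{1,n2^{j-r}\}$ values, and $b_0$ takes at most $n+1$ values. Summing over $0\le r\le\lambda+C$ yields
$$|\mathcal A|\le(\lambda+C)(n+1)(C\lambda^2)^{\lambda+C}\prod_{i\ge0}\max\{1,2^{\lambda-i}\}\le2^{\lambda^2/2+O(\lambda\log\lambda)}.\tag{16}$$

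**Part C: The upper bound.** Fix $\beta\in(0,1/2)$. Every $v\in\mathcal A$ has $Z(V^v)\in[N^{-4},1-N^{-4}]$. For $k\ge t/\beta$, this interval is contained in that of Lemma 4. Hence, $w(\mathcal A)\le t/\beta+O(1)$. Since $\beta$ is arbitrary,
$$w(\mathcal A)\le(2+o(1))\lambda.\tag{17}$$
Equations (7), (16), and (17) give the upper bound in (8) on the event $\mathcal G$.

It remains to bound (11). An information leaf $v\notin\mathcal A$ has a prefix that violates the first condition in (12), so $Z(V^v)\le N^{-3}$. An information leaf $v\in\mathcal A$ has $Z(V^v)\le Z(W^v)^{1/(1-\Delta)}\le N^{-1-\Delta}$ by Lemma 1. Therefore,
$$\mathbb P(\mathcal G^c)\le(n+1)N^{-3}+N^{-2}+|\mathcal A|N^{-1-\Delta}\le N^{-1-\Delta+o(1)}.\tag{18}$$
Since $\mathcal L\le Nn$, the event $\mathcal G^c$ contributes $o(1)$ to $\mathbb E[\mathcal L]$. No lower bound on $p_e$ has been used so far.

**Part D: The lower bound.** Define
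$$\mathcal B=\big\{v:\ |v|\le n/4,\ \ Z(V^v)\ge N^{-1/8},\ \ 1-Z(W^v)\ge N^{-1/8}\big\}.$$
For $v\in\mathcal B$, the leaf $v1\cdots1$ has design parameter $Z(W^v)^{N_v}\le\exp(-N^{5/8})<p_e/N$. Thus, $v$ is not Rate-0. By (10), $v$ is clean with probability at most $\exp(-\sqrt N/4)$. Part A, (18), and a union bound show that $\mathcal B\subseteq\mathcal E$ with probability $1-o(1)$.

Set $\ell_W=\log(1/Z(W))>0$, $\ell_V=\log(1/Z(V))<\infty$, and $r=\lfloor\log(n/(8\ell_V))\rfloor$. Consider the words
$$v=1\,0^{b_1}1\,0^{b_2}\cdots1\,0^{b_r},\qquad0\le b_j\le\frac{\ell_W2^j}{2r}.$$
Their length is $o(n)$. By (3),
$$\log\frac1{Z(V^v)}\le2^r\ell_V\le\frac n8,\qquad\log\frac1{Z(W^v)}\ge2^r\ell_W-\sum_{j=1}^rb_j2^{r-j}\ge2^{r-1}\ell_W\ge1.$$
They are distinct members of $\mathcal B$, so
$$|\mathcal B|\ge\prod_{j=1}^r\frac{\ell_W2^j}{2r}=2^{\lambda^2/2-O(\lambda\log\lambda)}.$$

Next, if $v$ has $k_1$ ones and $k_0$ zeros, then (3) gives
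$$Z(V^v)\ge Z(V)^{2^{k_1}},\qquad 1-Z(W^v)\ge(1-Z(W))^{2^{k_0}}.$$
Hence, $v\in\mathcal B$ whenever $k_0,k_1\le\lambda-C$. For fixed $\epsilon>0$, Chebyshev's inequality shows that this holds for a fraction $1-o(1)$ of the words of length $k$, uniformly in $k\le(2-\epsilon)\lambda$. Thus, $w(\mathcal B)\ge(2-o(1))\lambda$.

Finally, a maximum is at least any convex combination. By (7), with probability $1-o(1)$,
$$\mathcal L\ge\frac2\lambda|\mathcal B|+\Big(1-\frac1\lambda\Big)\frac NPw(\mathcal B).$$
This is the lower bound in (8). ∎

The fixed schedule in the second remark descends from the internal nodes of $\mathcal A$ that are not Rate-0. At every other node that it reaches, it returns zero if the node is Rate-0 and the hard decisions otherwise. On $\mathcal G$, all these hard decisions are taken at clean nodes, so the output is correct. Its latency is bounded by (7), (16), and (17), and its error probability by (18).

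## IV. Latency with a Vanishing Margin

**Theorem 2 (Margin needed for subpolynomial latency):** Fix $p_e\in(0,1)$ and a BMS channel $V$ with $0<I(V)<1$. Let the BMS design channel $W$ depend on $N$. Transmit $\mathcal C_{\rm polar}(p_e,W,N)$ over $V$, and use the fully-parallel syndrome-checked decoder.

1. If $V$ has margin $\Delta=N^{-o(1)}$ over $W$, then $\mathcal L\le N^{o(1)}$ with probability at least $1-p_e-o(1)$.
2. If $W$ is degraded with respect to $V$ and $I(V)-I(W)\le N^{-\gamma}$ for a fixed $\gamma\in(0,1/3)$, then $\mathcal L\ge N^\gamma$ with probability at least $1-p_e-o(1)$.

The second statement includes the case $W=V$. It shows that syndrome checks alone do not remove the polynomial term from (1).

**Proof:** Part A of the proof of Theorem 1 uses no constants that depend on the channels. Its description of $\mathcal E$ on $\mathcal G$ also does not use the margin. In both statements, $Z(V^v)\le Z(W^v)$, so (11) gives $\mathbb P(\mathcal G)\ge1-p_e-o(1)$.

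*Statement 1.* It suffices to show that $|\mathcal A|\le N^{o(1)}$. For $v\in\mathcal A$, (6) and (12) give $\xi(V^v)\le8n$ and $\xi(V_\Delta^v)\ge-4n$. By Lemma 2,
$$\ln G_v\le\ln(12n/\Delta)=o(n).$$

Fix $K\ge12$. After a prefix $u$, predict that the next letter is $0$ if $Z(V^u)\le2^{-K}$, and that it is $1$ otherwise. The prediction can fail in two ways.

- An unpredicted $1$ raises $\log(1/Z(V^u))$ by at least $K$. No letter lowers this quantity by more than $1$, and its final value is at most $4n$. There are thus at most $5n/K$ such letters.
- An unpredicted $0$ occurs where $m(V^u)\ge4^{-K}$, so it adds at least $4^{-K}/2$ to $\ln G_v$. There are thus $o(n)$ such letters.

A word is determined by its length and by the positions at which the prediction fails. Hence, $|\mathcal A|\le(n+1)N^{h_2(6/K)}$ for large $N$, where $h_2$ is the binary entropy function. Since $K$ is arbitrary, the statement follows.

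*Statement 2.* The argument starts from a second-moment estimate of the kind used in [3]. Let $H=1-I$. One step maps $H$ to the two values $H\pm\delta$, where $0\le\delta\le H(1-H)$ by the extremes of information combining [15, Ch. 4]. The sum of $H(1-H)$ over the two children is therefore $2H(1-H)-2\delta^2\ge\frac32H(1-H)$. For $k=\lfloor2\gamma n\rfloor$, this gives
$$\sum_{|v|=k}H(V^v)I(V^v)\ge(3/2)^kH(V)I(V)\ge cN^{1.16\gamma},$$
where $c>0$ depends only on $V$.

The differences $I(V^v)-I(W^v)$ are nonnegative and sum to $2^k(I(V)-I(W))\le N^\gamma$. Thus,
$$\sum_{|v|=k}H(V^v)I(W^v)\ge cN^{1.16\gamma}-N^\gamma.$$
Each term is at most $1$, and the terms below $N^{-\gamma}$ contribute at most $N^\gamma$. For large $N$, at least $N^\gamma$ words therefore satisfy both $H(V^v)\ge N^{-\gamma}$ and $I(W^v)\ge N^{-\gamma}$.

Each such word has $N_v\ge N^{1-2\gamma}$. Since $h_2(p)\ge4p(1-p)$, we have $H\ge m\ge Z^2$, so $1-Z(W^v)\ge N^{-\gamma}/2$. It follows that
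$$Z(W^v)^{N_v}\le\exp(-N^{1-3\gamma}/2)<p_e/N,$$
and $v$ is not Rate-0. Fano's inequality gives $\varepsilon(V^v)\ge N^{-\gamma-o(1)}$. By (10), $v$ is clean with probability at most $\exp(-N^{1-3\gamma-o(1)})$. Consequently, all these words belong to $\mathcal E$ with probability at least $1-p_e-o(1)$. ∎

## V. Summary

This paper determines the latency of syndrome-checked SC decoding when a conventional polar code is used over a channel with a fixed margin over its design channel. Under the assumptions of Theorem 1, the term $N^{1-1/\mu}$ in the bound of [7] is replaced by $2^{(1/2+o(1))(\log\log N)^2}$, while the SC decisions remain unchanged. Both this term and the term $(2+o(1))\frac NP\log\log N$ are tight for this decoder. Theorem 2 shows that a margin of $N^{-o(1)}$ still gives subpolynomial latency, and that a polynomially small degradation does not. Whether a different decoder with quasi-linear work can decode the same codes in polylogarithmic time is left open.

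## Appendix: Proofs

For BMS channels $A$ and $B$, let $A\circledast B$ observe one bit through both channels. Let $A\boxplus B$ be the channel with $\theta=\theta_A\theta_B$. Both operations are symmetric in $A$ and $B$. Up to equivalence, $U^1=U\circledast U$ and $U^0=U\boxplus U$.

Let $X$ have mean $\tau$, and set $\sigma=\mathbb E[X\mid Y_B]$. Conditioning on $Y_B$ gives
$$(1-\tau^2)\,m_\tau(A\circledast B)=\mathbb E\big[(1-\sigma^2)\,m_\sigma(A)\big],\tag{19}$$
where the expectation is under this prior and the terms with $|\sigma|=1$ are zero. Substitution in (5) gives
$$q_\tau(A\boxplus B)=\mathbb E\Big[\frac{(1-\tau^2)\theta_B^2}{1-\tau^2\theta_B^2}\,q_{\tau\theta_B}(A)\Big].\tag{20}$$

**Proof of Lemma 1:** By (19) and (20), increasing $q_\tau$ for all $\tau$ in one argument increases it for the combined channel. Changing one argument at a time and using induction gives $m_\tau(W^v)\ge m_\tau(V_\Delta^v)$ for all $\tau$. By (4),
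$$Z(U)=\frac2\pi\int_0^{\pi/2}m_{\sin\phi}(U)\,d\phi,$$
which proves the first inequality.

The second uses Finner's inequality [19], which states the following. Let the $Y_i$ be independent, let $F_S\ge0$ depend only on $(Y_i)_{i\in S}$, and let the weights $w_S\ge0$ satisfy $\sum_{S\ni i}w_S=1$ for each $i$. Then
$$\mathbb E\prod_SF_S^{w_S}\le\prod_S(\mathbb EF_S)^{w_S}.$$

By linearity and symmetry, the earlier bits in the definition of $V^v$ may be set to zero. Thus, $V^v$ is equivalent to a channel that maps the bit $b$ to a uniform word $x\in\mathcal C_b$ and sends it through $2^{|v|}$ copies of $V$. Here, $\mathcal C_0$ is a linear code and $\mathcal C_1$ is a coset of it. Let $Q_b$ be the output law. Let $L_S$ and $Z_S$ be the LLR and the Bhattacharyya parameter when only the coordinates in $S$ are observed. If $\pi_S$ is the probability that $S$ is the set of unerased coordinates, then
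$$Z(V_\Delta^v)=\sum_S\pi_SZ_S.$$

Applying the output symmetry of $V$ on the support of a word of $\mathcal C_0$ leaves $L_S$ unchanged. Hence, $\mathbb E[e^{-L_S/2}\mid x]=Z_S$ for every $x\in\mathcal C_0$. Set $w_S=\pi_S/(1-\Delta)$ and $f=\sum_Sw_SL_S$. Finner's inequality, applied conditionally on $x$, and the arithmetic–geometric mean inequality give
$$\mathbb E_{Q_0}[e^{-f/2}]\le\prod_SZ_S^{w_S}\le Z(V_\Delta^v)^{1/(1-\Delta)}.$$
The same bound holds for $\mathbb E_{Q_1}[e^{f/2}]$. All the $L_S$ are finite almost everywhere on the set where both output densities are positive. Applying the Cauchy–Schwarz inequality on this set,
$$Z(V^v)=\int\sqrt{dQ_0\,dQ_1}\le\sqrt{\mathbb E_{Q_0}[e^{-f/2}]\,\mathbb E_{Q_1}[e^{f/2}]}\le Z(V_\Delta^v)^{1/(1-\Delta)}.\qquad∎$$

**Proof of Lemma 2:** Fix $s\in[0,\Delta]$, and let a dot denote the derivative in $s$. Say that $U=V_s^u$ has *speed* $g\ge0$ if
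$$\dot m_\tau(U)\ge g\,m_\tau(U)\,q_\tau(U)\quad\text{for all }\tau\in(-1,1).$$
The channel $V_s$ has speed $1$, because $\dot m_\tau(V_s)=q_\tau(V)$. We show that if $U$ has speed $g$, then $U^1$ has speed $g$ and $U^0$ has speed $2g/(1+q(U))$.

The law of $\theta$ for $U$ is a mixture over erasure patterns, so it is polynomial in $s$. Hence, (19) and (20) can be differentiated term by term. By symmetry, the derivative at $A=B=U$ is twice the derivative in $A$ alone.

*The step $1$.* For a single observation, let $F=\mathbb E[X\mid Y]$. Then $\operatorname{Var}F=\operatorname{Cov}(F,X)=(1-\tau^2)q_\tau$. Since $X$ is binary, $\mathbb E[F\mid X]$ is affine in $X$, and its variance is $(1-\tau^2)q_\tau^2$. Therefore,
$$\mathbb E\operatorname{Var}(F\mid X)=(1-\tau^2)\,m_\tau q_\tau.\tag{21}$$

Now let $F=\mathbb E[X\mid Y_1,Y_2]$, where $Y_1$ and $Y_2$ are two observations through $U$. They are independent and identically distributed given $X$, so the Efron–Stein inequality [20] gives
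$$\mathbb E\operatorname{Var}(F\mid X)\le2\,\mathbb E\operatorname{Var}(F\mid X,Y_2).$$
Apply (19), then (21) conditionally on $Y_2$, and finally (21) for $U^1$:
$$\begin{aligned}(1-\tau^2)\,\dot m_\tau(U^1)&\ge2g\,\mathbb E\big[(1-\sigma^2)m_\sigma(U)q_\sigma(U)\big]=2g\,\mathbb E\operatorname{Var}(F\mid X,Y_2)\\&\ge g\,\mathbb E\operatorname{Var}(F\mid X)=g(1-\tau^2)\,m_\tau(U^1)\,q_\tau(U^1).\end{aligned}$$

*The step $0$.* Let $M_j$ be the moments of $U$, so that those of $U^0$ are $M_j^2$. By (20), (4), and (5),
$$\dot m_\tau(U^0)\ge2g(1-\tau^2)\sum_{i\ge0,\,j\ge1}\tau^{2(i+j-1)}M_{i+j}\,M_j\,(M_i-M_{i+1}),$$
while
$$m_\tau(U^0)\,q_\tau(U^0)=(1-\tau^2)\sum_{i\ge0,\,j\ge1}\tau^{2(i+j-1)}M_j^2\,(M_i^2-M_{i+1}^2).$$
Log-convexity of moments gives $M_{i+j}\ge M_jM_i$ and $M_1M_{i+j}\ge M_jM_{i+1}$. Adding these inequalities yields
$$(1+M_1)M_{i+j}\ge M_j(M_i+M_{i+1}).$$
Since $M_i\ge M_{i+1}$ and $M_1=q(U)$, a term-by-term comparison proves the claimed speed.

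By induction, every $V_s^u$ has a positive speed, so $q(V_s^u)\le q(V^u)$. It follows that $V_s^v$ has speed $G_v$. At $\tau=0$, this means that $-\frac{d}{ds}\xi(V_s^v)\ge G_v/\ln2\ge G_v$. Integration over $[0,\Delta]$ completes the proof. ∎

**Proof of Lemma 3:** By (3) and (6), $\zeta(U^1)=T_1(\zeta(U))$ and $\xi(U^0)=T_0(\xi(U))$, where
$$T_1(x)=x+\log(2+2^x),\qquad T_0(x)=-T_1(-x).$$
Both maps have derivative in $(1,2)$. With $y=2^x$,
$$T_1(T_0(x))-2x=\log\frac{y^2+4y+2}{(1+2y)^2}\in[-2,1].\tag{22}$$
Furthermore, (6) gives
$$0\le\xi-\zeta\le1+\log(Z/m)\le1+\log(1/Z).\tag{23}$$

*Statement 1.* The inequality $d_{u1}\ge d_u$ follows from $T_1'\ge1$. By Lemma 1,
$$d_u\ge\log\frac{Z(V_\Delta^u)}{Z(V^u)}\ge\Delta\log\frac1{Z(V^u)}.$$
Together with Lemma 2 and (23), this gives
$$\Delta G_u\le d_u+1+\log\frac1{Z(V^u)}\le1+\frac{2d_u}\Delta.\tag{24}$$
The function $\varphi(q)=\log(1/q)/(1-q)$ is decreasing and satisfies $\varphi(q^2)=\frac2{1+q}\varphi(q)$. Since the step $1$ does not decrease $q$, induction gives $\varphi(q(V^u))\le\varphi(q(V))\,G_u$. By (6) and (24),
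$$\log\frac1{1-Z(V^u)}\le1+\varphi(q(V^u))\le C(1+d_u).$$

*Statement 2.* The proof shows that (i) $\xi$ and $\zeta$ are close after a step $1$, (ii) a large gap doubles from one run to the next, and (iii) the gap becomes large after a bounded number of runs.

(i) Let $A$ be a BMS channel with $z=Z(A)\in(0,1)$. Define the measure $\psi(dx)=e^{-x/2}\,\mathbb P(L_A\in dx\mid X=1)$ on $\mathbb R$. It is symmetric and has total mass $z$. Channel symmetry gives $m=\mathbb E[1-\tanh(L/2)\mid X=1]$, and hence
$$m(A^1)=\iint\frac{\psi(dx)\,\psi(dy)}{\cosh((x+y)/2)}=\iint\frac{\psi(dx)\,\psi(dy)}{\cosh((x-y)/2)}.$$
Let $K=\lceil2\ln(4/z)\rceil$. The mass of $\psi$ outside $[-K,K]$ is at most $2e^{-K/2}\le z/2$. Partition $[-K,K]$ into $2K$ unit intervals, and keep only the pairs $(x,y)$ that lie in a common interval. The Cauchy–Schwarz inequality gives
$$m(A^1)\ge\frac{(z/2)^2}{2K\cosh(1/2)}\ge\frac{z^2}{10K}.$$
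Consequently,
$$\frac{Z(A^1)}{m(A^1)}\le10\Big(4+\log\frac1{Z(A^1)}\Big).\tag{25}$$

The step $0$ does not increase $Z/m$. Indeed, it multiplies $Z$ by at most $2-Z$ and multiplies $m$ by $2-m\ge2-Z$. Also, $Z(V_\Delta^{v_j})\ge Z(V^{v_j})\ge2^{-D_j/\Delta}$. By (23) and (25), for $U\in\{V,V_\Delta\}$ and every $b\ge0$,
$$0\le\xi(U^{v_j0^b})-\zeta(U^{v_j0^b})\le e_j,\qquad\text{where}\quad e_j=\log\big(20(4+D_j/\Delta)\big).\tag{26}$$

(ii) Let $1\le j<r$ and $u=v_j0^{b_j-1}$. By (26) and $T_0'\ge1$,
$$\xi(V^u)-\xi(V_\Delta^u)\ge\xi(V^{v_j})-\xi(V_\Delta^{v_j})\ge D_j-e_j.$$
By (22), (26), and $T_1'\le2$,
$$\zeta(V^{u01})\ge2\xi(V^u)-2-2e_j,\qquad\zeta(V_\Delta^{u01})\le2\xi(V_\Delta^u)+1.$$
The remaining ones in the run do not decrease the gap, so
$$D_{j+1}\ge2D_j-4e_j-3.$$

Choose $D^*\ge4$ such that $4\log(20(4+D/\Delta))+3\le\sqrt D/2$ for all $D\ge D^*$. If $D_j\ge D^*$, then $D_{j+1}\ge2D_j-\sqrt{D_j}/2\ge D^*$. On $[4,\infty)$, the function $\Phi(D)=D-\sqrt D$ is increasing, is at least $D/2$, and satisfies $\Phi(2D-\sqrt D/2)\ge2\Phi(D)$. Therefore,
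$$D_i\ge D^*\quad\Longrightarrow\quad D_j\ge\max\{D^*,\,2^{j-i-1}D_i\}\quad\text{for all }j\ge i.\tag{27}$$

(iii) Suppose that $D_j<D^*$. By (27), $D_i<D^*$ for all $i\le j$. Statement 1 and (6) then give $m(V^{v_i})\ge\eta$, where $\eta=2^{-2D^*/\Delta}$. For each $i<j$, the word $v_i0$ is a prefix of $v_j$. Hence, by (24),
$$e^{(j-1)\eta/2}\le G_{v_j}\le\frac{1+2D^*/\Delta}\Delta.$$
Thus, $j<r_0$ for an integer $r_0$ that depends only on $\Delta$. In particular, $D_{r_0}\ge D^*$ whenever $r\ge r_0$.

Statement 2 now holds with $c=2^{-r_0-2}/(1+D^*)$. If $D_i\ge D^*$, it follows from (27). If $D_i<D^*$ and $j<r_0$, its right-hand side is at most $1$. If $D_i<D^*$ and $j\ge r_0$, it follows from (27) applied at the index $r_0$. ∎

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

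[2] E. Arıkan and E. Telatar, "On the rate of channel polarization," in *Proc. IEEE ISIT*, 2009.

[3] S. H. Hassani, K. Alishahi, and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

[4] M. Mondelli, S. H. Hassani, and R. Urbanke, "Unified scaling of polar codes: Error exponent, scaling exponent, moderate deviations, and error floors," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, 2016.

[5] A. Alamdar-Yazdi and F. R. Kschischang, "A simplified successive-cancellation decoder for polar codes," *IEEE Commun. Lett.*, vol. 15, no. 12, 2011.

[6] M. Mondelli, S. A. Hashemi, J. Cioffi, and A. Goldsmith, "Sublinear latency for simplified successive cancellation decoding of polar codes," *IEEE Trans. Wireless Commun.*, vol. 20, no. 1, 2021.

[7] S. A. Hashemi, M. Mondelli, A. Fazeli, A. Vardy, J. Cioffi, and A. Goldsmith, "Parallelism versus latency in simplified successive-cancellation decoding of polar codes," arXiv preprint, Dec. 2020; also in *IEEE Trans. Wireless Commun.*

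[8] H. Yoo and I.-C. Park, "Efficient pruning for successive-cancellation decoding of polar codes," *IEEE Commun. Lett.*, vol. 20, no. 12, 2016.

[9] S. A. Hashemi, M. Mondelli, J. Cioffi, and A. Goldsmith, "Successive syndrome-check decoding of polar codes," in *Proc. Asilomar Conf.*, 2021, arXiv:2112.00057.

[10] H. Zheng, S. A. Hashemi, A. Balatsoukas-Stimming, Z. Cao, T. Koonen, J. Cioffi, and A. Goldsmith, "Threshold-based fast successive-cancellation decoding of polar codes," arXiv:2005.04394.

[11] R. Seah, M. Rübenacke, and W. J. Gross, "Speculative successive cancellation decoding of polar codes," arXiv:2608.02760.

[12] H.-P. Wang and I. Duursma, "Log-logarithmic time pruned polar coding," arXiv:1905.13340.

[13] E. Ordentlich and R. M. Roth, "On the pointwise threshold behavior of the binary erasure polarization subchannels," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, 2019.

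[14] G. Reeves and H. D. Pfister, "Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[15] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[16] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, 2018.

[17] D. Sutter and J. M. Renes, "Universal polar codes for more capable and less noisy channels and sources," arXiv:1312.5990.

[18] E. Şaşoğlu and L. Wang, "Universal polarization," arXiv:1307.7495.

[19] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, no. 4, 1992.

[20] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, no. 3, 1981.
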